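# Robustness Margins of Output Corridor Impulsive Control of a First-order Plant with a Prescribed Least Dose

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order plant with an unknown constant elimination rate is to be kept in a corridor $[m,M]$ by pulse-modulated feedback. The modulation functions are bounded and locally Lipschitz, no dose may be smaller than a given $\lambda$, and the bounds on the inter-dose intervals are left to the designer. This paper asks how large a ratio of elimination rates one such controller can accommodate. If every plant must have a stable 1-cycle in the corridor, the limiting ratio is finite and is given by an explicit integral. If any steady state within the corridor is accepted, the ratio is unbounded if and only if $\lambda\le (M-m)/2$. For larger doses it is computed exactly, provided that $\lambda\le 10m$, which covers all corridors with $M\le 11m$. Under the same proviso, it strictly exceeds the ratio achievable with stable 1-cycles. The extremal controllers are explicit negative feedbacks. Paracetamol dosing serves as a numerical illustration.

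## I. INTRODUCTION

A dosing rule is written once and applied to many patients. Its quality therefore depends on how much the patients may differ before the rule fails. In discrete dosing, a natural class of rules is pulse-modulated feedback, where each measurement determines the next dose and the time until the next measurement. The closed loop then has the structure of the Impulsive Goodwin's Oscillator [1]. Even with a first-order plant, it can exhibit long cycles and chaos [2].

The established way to confine such a system to an output corridor is to stabilize a 1-cycle, that is, a periodic solution with one dose per period [3], [4]. For a known first-order plant, Medvedev and Proskurnikov [5] give the corridor-spanning 1-cycle in closed form, together with conditions for global and super-exponential convergence. Robustness of a nominal design for a third-order plant is evaluated over a patient cohort in [6]. Cycles of higher period are studied in [7] as a hazard to be avoided.

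These works leave open how much uncertainty the *best* controller can tolerate. The question is quantitative because the formulation in [5] bounds the doses from below. The corridor must have room both for a dose and for the spread of pre-dose levels across patients, and these levels are the controller's only information about the patient.

*Contributions.* Three results are proved for bounded, locally Lipschitz modulation functions with least dose $\lambda$ and corridor $[m,M]$.

1. The largest ratio of elimination rates compatible with stable 1-cycles is found for every prescribed local convergence rate (Theorem 1).
2. Without the 1-cycle requirement, arbitrarily large ratios are achievable exactly when two least doses fit into the corridor (Theorem 2).
3. When they do not fit and $\lambda\le10m$, the optimal ratio is found over all such controllers, including non-monotone and chaotic ones (Theorem 3).

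Consequently, for $\lambda\le 10m$, a design based on stable 1-cycles is never the most robust one.

Several earlier ideas are related. Periodic controllers can improve the gain margins of linear systems [8]. Here the controller is time-invariant, and period two arises from the instability of the 1-cycle. Static feedback cannot stabilize certain compact families of linear discrete-time systems [9], and the upper bounds below are limitations of a similar kind. The controller behind Theorem 2 uses the pharmacokinetic idea of individualizing a regimen from one concentration measured after a test dose [10].

## II. PROBLEM FORMULATION

Consider the plant
$$\dot x(t)=-kx(t),\qquad 0<k_1\le k\le k_2, \tag{1}$$
where $k$ is constant and unknown. With $x_n=x(t_n^-)$, the feedback is
$$x(t_n^+)=x_n+F(x_n),\qquad t_{n+1}=t_n+\Phi(x_n). \tag{2}$$
Thus the state is measured only at the firing times.

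Fix a corridor $0<m<M$ and a least dose $0<\lambda<M-m$. A controller is **admissible** if $F$ and $\Phi$ are locally Lipschitz on $[0,\infty)$ and
$$\lambda\le F(\cdot)\le F_2,\qquad 0<\Phi_1\le\Phi(\cdot)\le\Phi_2 \tag{3}$$
for some constants $F_2,\Phi_1,\Phi_2$ chosen by the designer. It is a **negative feedback** if, in addition, $F$ is non-increasing and $\Phi$ is non-decreasing.

A controller **serves** the range $[k_1,k_2]$ if, for every $k$ in this range and every $x_0>0$,
$$m\le\liminf_{n\to\infty}x(t_n^-)\le\limsup_{n\to\infty}x(t_n^+)\le M. \tag{4}$$
This is the steady-state corridor condition of [5].

**Robust output corridor problem.** Find the supremum $R^*$ of $k_2/k_1$ over all ranges served by an admissible controller.

For comparison, let $q\in[0,1]$. Define $R_q$ as the supremum of $k_2/k_1$ over the ranges for which some admissible controller has the following property: for every $k\in[k_1,k_2]$, there is a 1-cycle in the corridor whose multiplier, if it exists, has modulus at most $q$. The multiplier is the derivative of the map $x_n\mapsto x_{n+1}$ at its fixed point.

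Some statements require
$$\lambda\le10\,m. \tag{A}$$
This assumption is used only where it is mentioned. It holds automatically when $M\le11m$.

## III. BACKGROUND RESULTS

### The return map in logarithmic scale

Put $u=\ln x$, $P(u)=\ln(x+F(x))$ and $\phi(u)=\Phi(x)$. The sampled states obey
$$u_{n+1}=f_k(u_n),\qquad f_k(u)=P(u)-k\phi(u).$$
The dose constraint reads $P\ge p$, where
$$p(u)=\ln(e^u+\lambda),\qquad \theta(u)=p(u)-u.$$
The function $\theta$ is positive and decreasing. Moreover, $p'=e^{-\theta}\in(0,1)$ and $(\ln p')'=1-p'$. Denote
$$a=\ln m,\quad b=\ln(M-\lambda),\quad A=p(a),\quad B=p(b)=\ln M.$$
Then $a<b$, and $A\le b$ if and only if $2\lambda\le M-m$.

By (3),
$$\lambda e^{-k\Phi_2}\le x_{n+1}\le e^{-k\Phi_1}(x_n+F_2), \tag{5}$$
so $f_k$ maps every sufficiently large interval $[-N,N]$ into itself. If $P=p$ on $[a,b]$, then (4) holds for each orbit whose limit points lie in $[a,b]$.

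It is convenient to write
$$f_k(u)=u+(P(u)-u)\Big(1-\frac{k}{\kappa(u)}\Big),\qquad \kappa(u)=\frac{P(u)-u}{\phi(u)}. \tag{6}$$
The fixed points are the roots of $\kappa(u)=k$. Under negative feedback, $\kappa$ is strictly decreasing. The fixed point is then unique, with $f_k(u)>u$ to its left and $f_k(u)<u$ to its right.

### Necessary conditions at the corridor bounds

**Lemma 1.** Let an admissible controller serve a range containing $k$. Then:

(i) $f_k^j(a)\ge a$ and $f_k^j(b)\le b$ for $j=1,2$;

(ii) the inequalities $f_k(a)>b$ and $f_k(b)<a$ cannot both hold.

*Proof.* By (4) and $F\ge\lambda$, all periodic points lie in $[a,b]$. By (5), $f_k^j(u)-u$ is positive near $-\infty$ and negative near $+\infty$. A violation of (i) would therefore give a fixed point of $f_k^j$ outside $[a,b]$.

Suppose that both inequalities in (ii) hold, and let $w$ be the least point of $(a,b)$ with $f_k(w)=b$. Then $f_k^2(w)<a<w$, while $f_k^2(a)\ge a$. Hence $f_k^2$ has a fixed point in $[a,w)$. Its image is a periodic point greater than $b$, a contradiction. ∎

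### The 2-cycle equation

For $u\le v<p(u)$, define
$$\gamma(u,v)=\frac{p(v)-u}{p(u)-v},\qquad G(u,v)=\frac{\partial\ln\gamma}{\partial v}=\frac{p'(v)}{p(v)-u}+\frac1{p(u)-v}.$$
The function $\gamma$ decreases in $u$, increases in $v$, and equals 1 on the diagonal. Suppose that $f_k$ interchanges two points $u<v$ at which $P=p$. Then $k\phi(u)=p(u)-v$ and $k\phi(v)=p(v)-u$, so
$$v<p(u),\qquad \phi(v)/\phi(u)=\gamma(u,v). \tag{7}$$

**Lemma 2.** Assume (A). On the set $a\le u\le v<p(u)$, one has $2G(u,v)>1-p'(v)$, and $G$ is strictly decreasing in $u$. Consequently,
$$\ln\gamma(u,v)>\int_u^v\frac{1+p'(s)}{\theta(s)}\,ds\qquad (a\le u<v<p(u)), \tag{8}$$
$$\gamma(a,v)>\gamma(a,u)\,\gamma(u,v)\qquad (a<u<v<A). \tag{9}$$

*Proof.* Put $y=v-u$, $\theta=\theta(u)$ and $r=p'(u)=e^{-\theta}$. Since $p'(v)\ge r$ and $p(v)-u\le\theta+y$,
$$G(u,v)\ge\frac r{\theta+y}+\frac1{\theta-y}\ge\frac{1+r}\theta .$$
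By (A), $\theta\le\ln11$, whence
$$\theta\,\frac{1-r}{1+r}=\theta\tanh\frac\theta2\le\frac56\ln11<2 .$$
Thus $2G(u,v)>1-r\ge1-p'(v)$.

Integrating this inequality in $v$ gives $\gamma(u,v)^2>p'(v)/p'(u)$ for $v>u$. Equivalently,
$$\frac{\partial G}{\partial u}=\frac{p'(v)}{(p(v)-u)^2}-\frac{p'(u)}{(p(u)-v)^2}<0 .$$
Integrating $G(u,s)>G(s,s)=(1+p'(s))/\theta(s)$ over $s\in(u,v)$ gives (8). Integrating $G(a,s)>G(u,s)$ over the same interval gives (9). ∎

## IV. THE MARGIN OF STABLE 1-CYCLES

We use Coppel's theorem [11]: if a continuous map of a compact interval into itself has no point of least period two, then each of its orbits converges to a fixed point.

**Theorem 1.** For every $q\in[0,1]$,
$$R_q=\exp\left((1+q)\int_m^{M-\lambda}\frac{dx}{x\ln(1+\lambda/x)}\right). \tag{10}$$
This ratio is attained by the negative feedback with $F\equiv\lambda$ and
$$\Phi(x)=\frac{\ln(1+\lambda/x)}{k_2}\exp\left((1+q)\int_m^x\frac{ds}{s\ln(1+\lambda/s)}\right) \tag{11}$$
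on $[m,M-\lambda]$, continued by constants outside this interval. With $k_1=k_2/R_q$, the multiplier equals $-q$ for every $k\in(k_1,k_2)$. If (A) holds, the 1-cycle attracts all solutions for every $k\in[k_1,k_2]$.

*Proof.* The integral in (10) equals $J=\int_a^b du/\theta(u)$.

*Upper bound.* A 1-cycle in the corridor has its fixed point $u$ in $[a,b]$. If $P$ and $\phi$ are differentiable there, (6) shows that the multiplier is
$$1+(P(u)-u)(\ln\kappa)'(u). \tag{12}$$
Its modulus can be at most $q$ only if $|(\ln\kappa)'(u)|\le(1+q)/\theta(u)$.

Let $E\subset[a,b]$ consist of the points satisfying the last inequality, together with the null set where $P$ or $\phi$ is not differentiable. Then $\kappa(E)\supset[k_1,k_2]$. For a Lipschitz function $g$, the measure of $g(E)$ is at most $\int_E|g'|$. Taking $g=\ln\kappa$ yields $\ln(k_2/k_1)\le(1+q)J$.

*Attainment.* Under (11), one has $\kappa(a)=k_2$ and $(\ln\kappa)'=-(1+q)/\theta$ on $[a,b]$. Hence $\kappa$ maps $[a,b]$ onto $[k_1,k_2]$, and (12) equals $-q$. At the endpoints, this is the one-sided derivative from within $[a,b]$. Furthermore,
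$$0<(\ln\phi)'=\frac{q+p'}{\theta}\le\frac{1+p'}\theta\quad\text{on }(a,b), \tag{13}$$
so the feedback is negative.

*Global attraction.* Assume (A), and let $u<v$ form a 2-periodic orbit. If $u\ge a$, then (8) and (13) give $\gamma(u,v)>\phi(v)/\phi(u)$, contrary to (7). If $u<a$, then (7) forces $v>a$, and
$$\gamma(u,v)\ge\gamma(a,v)>\phi(v)/\phi(a)=\phi(v)/\phi(u),$$
which is again a contradiction. By Coppel's theorem, all orbits converge to the unique fixed point. ∎

A Lyapunov stable fixed point cannot have a multiplier of modulus greater than one, and $R_q\to R_1$ as $q\to1$. Hence $R_1$ is the supremum of the ratios achievable with stable 1-cycles in the corridor.

*Remark 1.* Under (11), the return map on $[a,b]$ is
$$f_k(u)=u-(1+q)\frac{\kappa(u)-k}{\kappa'(u)}.$$
For $q=0$, the closed loop therefore runs Newton's method for the equation $\kappa(u)=k$, although the controller does not know $k$. The local super-exponential convergence obtained in [5] for one plant then holds for all $k\in(k_1,k_2)$ at once. The price is exactly a square root, since $R_0=\sqrt{R_1}$.

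## V. THE MARGIN UNDER ARBITRARY STEADY STATES

Throughout this section, $R=k_2/k_1$. When $2\lambda>M-m$, that is, $A>b$, define
$$R_{\rm t}=\frac{A-a}{A-b},$$
$$H(v)=\frac{A-a}{A-v}\cdot\frac{p(v)-a}{p(v)-b}\cdot\frac{B-v}{B-b}=\frac{\theta(a)}{\theta(b)}\,\gamma(a,v)\,\gamma(v,b),\qquad v\in[a,b].$$

### A test-dose controller

The following controller raises a low concentration to $m+\lambda$ and waits for a fixed time. The next measurement reveals $k$. The controller then gives the least dose and waits exactly until the concentration returns to $m$.

Set
$$\Phi_1=\theta(a)/k_2,\qquad \beta_k=A-k\Phi_1,\qquad d=\beta_{k_1},\qquad U=p(d).$$
Then $a\le\beta_k\le d<A$ for $k\in[k_1,k_2]$. Define
$$F(x)=\max\{\lambda,\,m+\lambda-x\},\qquad \phi(u)=\Phi_1\frac{p(u)-a}{A-\min\{u,d\}}\quad(a\le u\le U), \tag{14}$$
and continue $\phi$ by constants outside $[a,U]$. This is an admissible negative feedback with $P=\max\{A,p\}$. For $m\le x\le e^d$, its frequency modulation function is
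$$\Phi(x)=\Phi_1\,\frac{\ln\big((x+\lambda)/m\big)}{\ln\big((m+\lambda)/x\big)}.$$

**Proposition 1.** Suppose that either $2\lambda\le M-m$, or $2\lambda>M-m$ and $R\le R_{\rm t}$. Then controller (14) serves $[k_1,k_2]$, and every solution stays in the corridor after finitely many doses.

*Proof.* Either hypothesis gives $d=A-\theta(a)/R\le b$. On $(-\infty,a]$, one has $f_k=\beta_k$. On $[a,U]$,
$$f_k(u)-a=(p(u)-a)\,\frac{\beta_k-\min\{u,d\}}{A-\min\{u,d\}}.$$
Hence $f_k(\beta_k)=a$ and $f_k\le a$ on $[\beta_k,U]$. On $[a,\beta_k]$, one has $a\le f_k<p(\beta_k)\le U$. Finally, $f_k(u)-u\le a-U<0$ for $u\ge U$.

Thus every orbit enters $(-\infty,U]$ and stays there. It then either remains in $[a,\beta_k]$ or visits $(-\infty,a]$, after which it alternates between $\beta_k$ and $a$. In both cases it eventually lies in $[a,\beta_k]\subset[a,b]$. ∎

**Proposition 2.** In the setting of Proposition 1, assume (A) and $k_1\le k<k_2$. Then the 1-cycle is unstable, and every orbit that does not land on it converges to the 2-cycle $\{a,\beta_k\}$.

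*Proof.* The fixed point $u_*$ lies in $(a,\beta_k)$. By Lemma 2,
$$f_k'(u_*)=p'(u_*)-\theta(u_*)G(a,u_*)<p'(u_*)-\theta(u_*)G(u_*,u_*)=-1 .$$
All periodic points lie in $[a,\beta_k]$, where $\phi=\Phi_1\gamma(a,\cdot)$. By (7) and (9), the only orbit of least period two is $\{a,\beta_k\}$.

The inequality $f_k^2(u)<u$ holds just to the left of $u_*$, and hence on all of $(a,u_*)$. Also, $f_k^2=a$ on $(-\infty,a]$. The even iterates of any $u<u_*$ therefore converge to $a$. No orbit stays above $u_*$, since it would decrease to $u_*$, contrary to $f_k'(u_*)<0$. ∎

### The half-corridor threshold

The converse uses the fact that the rates fill an interval. As $k$ varies, the images of $a$ and $b$ sweep across $[a,b]$, and Lemma 1 constrains $\phi$ at every point they pass.

**Lemma 3.** Let $A>b$, and let an admissible controller serve a range with $R>R_{\rm t}$. Put $\sigma=f_{k_2}(a)$ and $\tau=f_{k_1}(b)$. Then $a\le\sigma\le\tau\le b$, and for all $v\in[\sigma,\tau]$,
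$$R\le\frac{A-\sigma}{A-v}\cdot\frac{p(v)-a}{p(v)-b}\cdot\frac{B-v}{B-\tau}\le H(v). \tag{15}$$

*Proof.* We repeatedly use that $(Z-\xi)/(Z-\eta)$ is non-increasing in $Z>\eta$ when $\xi\le\eta$.

Lemma 1(i) gives $\sigma\ge a$ and $\tau\le b$. Since $R>R_{\rm t}\ge(B-a)/(B-b)$,
$$f_{k_1}(a)=(1-1/R)P(a)+\sigma/R\ge A-\theta(a)/R>b,$$
$$f_{k_2}(b)=R\tau-(R-1)P(b)\le B-R\,\theta(b)<a .$$
Lemma 1(ii) now gives $\sigma\le b$ and $\tau\ge a$.

Each $v\in[\sigma,b]$ thus equals $f_k(a)$ for some $k\in[k_1,k_2]$. For this $k$, one has $k\phi(a)=P(a)-v$ and, by Lemma 1(i), $k\phi(v)\le P(v)-a$. Similarly, each $v\in[a,\tau]$ equals $f_k(b)$ for some $k$, and then $f_k(v)\le b$. Therefore
$$\frac{\phi(v)}{\phi(a)}\le\frac{P(v)-a}{P(a)-v}\quad(\sigma\le v\le b),\qquad \frac{\phi(b)}{\phi(v)}\le\frac{P(b)-v}{P(v)-b}\quad(a\le v\le\tau). \tag{16}$$
By the definitions of $\sigma$ and $\tau$,
$$R=\frac{P(a)-\sigma}{P(b)-\tau}\cdot\frac{\phi(b)}{\phi(a)}. \tag{17}$$

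If $\sigma>\tau$, then (17) and the first inequality of (16) at $v=b$ give
$$R\le\frac{P(a)-\sigma}{P(a)-b}\cdot\frac{P(b)-a}{P(b)-\sigma}\le\frac{A-\sigma}{A-b}\cdot\frac{A-a}{A-\sigma}=R_{\rm t},$$
a contradiction. Hence $\sigma\le\tau$. For $v\in[\sigma,\tau]$, both inequalities of (16) apply, and
$$R\le\frac{P(a)-\sigma}{P(a)-v}\cdot\frac{P(v)-a}{P(v)-b}\cdot\frac{P(b)-v}{P(b)-\tau}.$$
Replacing $P$ by $p$ does not decrease any factor. This proves the first inequality in (15). The second follows from $\sigma\ge a$ and $\tau\le b$. ∎

**Theorem 2.** One has $R^*=\infty$ if and only if $\lambda\le(M-m)/2$. In that case, every range $[k_1,k_2]$ is served by a negative feedback.

*Proof.* Sufficiency is Proposition 1. If $2\lambda>M-m$, Lemma 3 gives $R^*\le\max\{R_{\rm t},\max_{[a,b]}H\}<\infty$. ∎

### The exact margin above the threshold

One more inequality is needed. For $a\le v\le\beta\le b<A$, put
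$$S(v,\beta)=\frac{\theta(a)}{\theta(b)}\,\gamma(a,v)\,\frac{p(\beta)-a}{p(v)-\beta}\,\gamma(\beta,b).$$

**Lemma 4.** Assume (A) and $A>b$. Then $S(v,\beta)\ge\min_{[a,b]}H$.

*Proof.* The claim holds on the boundary of the triangle $a\le v\le\beta\le b$, because
$$S(a,\beta)=H(\beta),\qquad S(v,b)=H(v)\frac{B-a}{B-v},\qquad S(v,v)=H(v)\frac{p(v)-a}{p(v)-v}.$$
It suffices to exclude interior critical points.

Choose units in which $\lambda=1$. Put $x=e^v$, $y=e^\beta$ and $\mu=e^b$, so that $1/10\le m<x<y<\mu<m+1$. The gaps $\xi=x-m$, $w=y-x$ and $z=\mu-y$ satisfy $\xi+w+z<1$. Up to a constant factor,
$$S=\frac{\ln\frac{x+1}m\;\ln\frac{y+1}m\;\ln\frac{\mu+1}y}{\ln\frac{m+1}x\;\ln\frac{x+1}y\;\ln\frac{y+1}\mu}.$$

For $r>1$, let $\omega(r)=1/\ln r-1/(r-1)$. For $X>Y>0$,
$$\frac1{Y\ln(X/Y)}=\frac1{X-Y}+\frac{\omega(X/Y)}Y,\qquad \frac1{X\ln(X/Y)}=\frac1{X-Y}+\frac{\omega(X/Y)-1}X .$$
Differentiation then gives
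$$\partial_x\ln S=\frac2{1-\xi^2}-\frac1{1-w}+\frac{\omega(\frac{m+1}x)}x-\frac{\omega(\frac{x+1}y)-\omega(\frac{x+1}m)}{x+1},$$
$$\partial_y\ln S=\frac1{1+\xi+w}+\frac1{1-w}-\frac2{1-z^2}+\frac{\omega(\frac{x+1}y)-\omega(\frac{\mu+1}y)}y-\frac{\omega(\frac{y+1}\mu)-\omega(\frac{y+1}m)}{y+1}.$$

The number $\omega(r)$ is the mean of the probability density proportional to $r^{-s}$ on $0\le s\le1$. Hence $\omega$ decreases from $1/2$. All the arguments above lie in $(1,21)$, and $\omega(21)>1/4$. Each difference of values of $\omega$ is therefore less than $1/4$.

Moreover, $e^\ell-1\ge\ell+\ell^2/2$ for $\ell>0$ implies $\omega(r)\ge1/(2+\ln r)$. Since $x\ln\frac{m+1}x\le m+1-x<1$, we obtain
$$\frac{\omega(\frac{m+1}x)}x>\frac1{2x+1}>\frac1{2(x+1)}.$$

Suppose that $\partial_x\ln S=0$. These estimates yield
$$\frac1{1-w}>2+\frac1{4(x+1)},$$
so $w>1/2$ and $z<1/2$. The fourth term of $\partial_y\ln S$ is positive, and $1+\xi+w<2-z$. Consequently,
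$$\partial_y\ln S>\frac1{2-z}+2-\frac2{1-z^2}=\frac{(1-2z)(1+2z-z^2)}{(2-z)(1-z^2)}>0 .$$
Thus $S$ has no interior critical point. ∎

**Theorem 3.** Assume (A) and $\lambda>(M-m)/2$. Then $R^*=\max\{R_{\rm t},\min_{[a,b]}H\}$, that is,
$$R^*=\max\left\{\frac{\ln\frac{m+\lambda}m}{\ln\frac{m+\lambda}{M-\lambda}},\ \min_{m\le x\le M-\lambda}\frac{\ln\frac{m+\lambda}m\;\ln\frac{x+\lambda}m\;\ln\frac Mx}{\ln\frac{m+\lambda}x\;\ln\frac{x+\lambda}{M-\lambda}\;\ln\frac M{M-\lambda}}\right\}. \tag{18}$$
This ratio is attained by a negative feedback.

*Proof.* Let $c$ minimize $H$ on $[a,b]$.

*Step 1: upper bound.* Let a range with $R>R_{\rm t}$ be served. We show that $R\le H(c)$, using Lemma 3. If $\sigma\le c\le\tau$, this is (15). If $c<\sigma$, take $v=\sigma$ in (15) to obtain
$$R\le\frac{p(\sigma)-a}{p(\sigma)-b}\cdot\frac{B-\sigma}{B-b}\le\frac{p(c)-a}{p(c)-b}\cdot\frac{B-c}{B-b}\le H(c).$$

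If $c>\tau$, take $v=\tau$ to obtain $R\le L(\tau)$, where
$$L(v)=\frac{A-a}{A-v}\cdot\frac{p(v)-a}{p(v)-b}.$$
Write $(\ln L)'=X+Y-Z$ with $X=1/(A-v)$, $Y=p'/(p-a)$ and $Z=p'/(p-b)$. Then
$$X'=X^2,\qquad Y'=(1-p')Y-Y^2,\qquad Z'=(1-p')Z-Z^2.$$
At a critical point, $Z=X+Y=G(a,v)$, and Lemma 2 gives
$$(\ln L)''=X\big(2G(a,v)-1+p'(v)\big)>0 .$$
Thus $L$ has no interior maximum, and $R\le\max\{L(a),L(c)\}$. Since $L(a)=R_{\rm t}<R$, it follows that $R\le L(c)\le H(c)$.

*Step 2: the extremal controller.* The ratio $R_{\rm t}$ is attained by Proposition 1. To attain $R=H(c)$, define on $[a,b]$
$$\phi^+(u)=\frac{\theta(a)}{k_2}\gamma(a,u),\qquad \phi^-(u)=\frac{\theta(b)}{k_1\,\gamma(u,b)}.$$
Both functions increase, and $\phi^+/\phi^-=H/R\ge1$, with equality at $c$. Take $\phi=\phi^+$ on $[a,c]$ and $\phi=\phi^-$ on $[c,b]$, and continue $\phi$ by constants. With $F$ as in (14), this is an admissible negative feedback.

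Fix $k\in[k_1,k_2]$ and put $\alpha=f_k(b)$. Then $f_k(a)\ge a$ and $\alpha\le b$. Since $\phi\ge\phi^-$,
$$f_k(u)\le h(u):=b-\frac{(p(u)-b)(u-\alpha)}{B-u}\qquad(a\le u\le b), \tag{19}$$
with equality for $u\ge c$. On $[\max\{a,\alpha\},b]$, the function $h$ is decreasing and takes values in $[\alpha,b]$.

*Step 3: the case $\alpha\ge a$.* We claim that $[\alpha,b]$ is invariant. By (19), it remains only to show that $f_k(u)\ge\alpha$ for $\alpha\le u\le c$. The function
$$\phi^+(u)\frac{B-u}{\theta(u)}=\phi(a)\cdot\frac{p(u)-a}{\theta(u)}\cdot\frac{B-u}{A-u}$$
is increasing. At $c$, it equals $\phi(b)(p(c)-b)/\theta(c)\le\phi(b)$. Since $k\phi(b)=B-\alpha$, it follows for $\alpha\le u\le c$ that
$$k\phi(u)\le(B-\alpha)\frac{p(u)-u}{B-u}\le p(u)-\alpha .$$
This proves the claim. In particular, the unique fixed point lies in $[\alpha,b]$.

For $u>b$, one has $\alpha<f_k(u)<u$, and for $u<\alpha$, one has $f_k(u)>u$. An orbit that never enters $[\alpha,b]$ is therefore eventually monotone and converges to the fixed point. Hence (4) holds for all orbits.

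*Step 4: the case $\alpha<a$.* By (19), and because $f_k$ is constant on $(-\infty,a]$, the half-line $(-\infty,b]$ is invariant. Every orbit enters it, since $f_k(u)-u\le\alpha-b<0$ for $u\ge b$.

The ratio $\phi/(p-a)$ is strictly increasing on $[a,b]$. Indeed, it is proportional to $1/(A-u)$ on $[a,c]$ and to $(p-b)/((p-a)(B-u))$ on $[c,b]$. Hence there is $\beta\in[a,b)$ such that $f_k(\beta)=a$, with $f_k\ge a$ on $[a,\beta]$ and $f_k\le a$ on $[\beta,b]$.

If $\beta\le c$, then $k\phi^+(\beta)=p(\beta)-a$ means that $f_k(a)=\beta$. As in Proposition 1, an orbit in $(-\infty,b]$ either remains in $[a,\beta]$ or lands on the cycle $\{a,\beta\}$.

If $\beta>c$, then $k=(p(\beta)-a)/\phi^-(\beta)$. For $v\in[a,c]$, Lemma 4 gives
$$\frac{k\phi(v)}{p(v)-\beta}=\frac{S(v,\beta)}R\ge1,$$
that is, $f_k(v)\le\beta$. For $v\in[c,\beta]$, one has $f_k(v)=h(v)\le h(c)\le\beta$. Thus $[a,\beta]$ is invariant, and it is reached from $(-\infty,b]$ in at most two steps. In both subcases, (4) holds. ∎

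**Corollary 1.** Under (A), $R^*>R_1$. Any admissible controller serving a range with $k_2/k_1>R_1$ leaves some plant in that range without a stable 1-cycle.

*Proof.* For $2\lambda\le M-m$, the inequality follows from Theorem 2. Otherwise, (8) and $1+p'=2+\theta'$ give
$$\ln H(c)>\ln\frac{\theta(a)}{\theta(b)}+\int_a^b\frac{2+\theta'}{\theta}\,du=2J=\ln R_1,$$
and Theorem 3 applies. All 1-cycles of a served plant lie in the corridor, so the second statement follows from Theorem 1. ∎

## VI. NUMERICAL EXAMPLE

Take the paracetamol corridor $[10,20]$ mg/L from [5]. The table gives rounded values of (10) and (18). The open-loop column is the ratio $\theta(a)/\theta(b)$ served by the dose $\lambda$ given at a fixed interval.

| $\lambda$, mg/L | Open loop | $R_0$ | $R_1$ | $R^*$ |
|---|---|---|---|---|
| 5 | 1.41 | 3.29 | 10.8 | $\infty$ |
| 5.25 | 1.39 | 2.97 | 8.80 | 12.7 |
| 6 | 1.32 | 2.28 | 5.19 | 5.47 |
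| 8 | 1.15 | 1.39 | 1.946 | 1.951 |

For large doses, stable 1-cycles are nearly optimal. The gap grows without bound as $\lambda$ decreases to 5 mg/L. The two entries of (18) coincide at $\lambda\approx5.35$ mg/L. The ultimate bounds reported in [5] correspond to a least dose of about 4.76 mg/L, which is just below the threshold.

Now let $\lambda=5$ mg/L and $k\in[0.02,0.4]\ \mathrm h^{-1}$. The ratio 20 exceeds $R_1$, so no admissible controller gives all these plants a stable 1-cycle in the corridor. Controller (14) serves them all, with $\Phi_1\approx1.01$ h.

- For the nominal rate $k=0.28\ \mathrm h^{-1}$, the 2-cycle has pre-dose levels 10 and 11.29 mg/L and intervals 1.01 and 1.74 h.
- For $k=0.02\ \mathrm h^{-1}$, the levels are 10 and 14.70 mg/L and the intervals are 1.01 and 33.9 h.

Clinical limits on the intervals and on the daily dose are not imposed in this illustration.

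## CONCLUSIONS

The least dose determines how much uncertainty in the elimination rate a bounded, locally Lipschitz pulse-modulated controller can tolerate. Stable 1-cycles allow only the finite ratio $R_1$. Arbitrarily large ratios are achievable precisely when the least dose is at most half the corridor width. Above this threshold, the optimum is given by (18) whenever $\lambda\le10m$. For $\lambda>10m$ above the threshold, the margin is shown to be finite, but its exact value is not determined.

The upper bounds remain valid under any further restriction on the controller, such as prescribed limits on the inter-dose intervals. The constructions assume exact measurements and a constant rate. Since controller (14) becomes steep as $k_2/k_1$ grows, the margin under measurement noise is a natural next question.

## REFERENCES

[1] A. Churilov, A. Medvedev, and A. Shepeljavyi, "Mathematical model of non-basal testosterone regulation in the male by pulse modulated feedback," *Automatica*, vol. 45, pp. 78–85, 2009.

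[2] Z. T. Zhusubaliyev, A. Churilov, and A. Medvedev, "Complex dynamics and chaos in a scalar linear continuous system with impulsive feedback," in *Proc. American Control Conference*, 2012.

[3] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev, "Output corridor control via design of impulsive Goodwin's oscillator," in *Proc. American Control Conference*, 2024, pp. 5419–5424.

[4] A. Medvedev and A. V. Proskurnikov, "Solvability of the output corridor control problem by pulse-modulated feedback," arXiv:2601.12210, 2026.

[5] A. Medvedev and A. V. Proskurnikov, "Output corridor impulsive control of first-order continuous system with non-local attractivity analysis," arXiv:2604.01959, 2026.

[6] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev, "Design of cycles by impulsive feedback: Application to discrete dosing," arXiv:2511.22417, 2025.

[7] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev, "Nonlinear dynamics in pulse-modulated feedback drug dosing," arXiv:2502.19878, 2025.

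[8] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automatic Control*, vol. 30, pp. 1088–1096, 1985.

[9] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[10] J. T. Slattery, M. Gibaldi, and J. R. Koup, "Prediction of maintenance dose required to attain a desired drug concentration at steady-state from a single determination of concentration after an initial dose," *Clinical Pharmacokinetics*, vol. 5, pp. 377–385, 1980.

[11] W. A. Coppel, "The solution of equations by iteration," *Proc. Cambridge Philosophical Society*, vol. 51, pp. 41–43, 1955.
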